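# Negative Lambda-Skip Connections can take exponential depth to undo rank collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Lambda-skip connections were proposed as a remedy for rank collapse in transformers and State Space Models (SSMs). The general guarantee for them decays with depth, but a two-token selective SSM is known to avoid collapse forever when the skip strength satisfies $\lambda<-3/2$. We determine how far this extends to longer sequences in the same model. For all but countably many $\lambda\in(-2,-3/2)$, we construct inputs of bounded condition number that collapse, stay collapsed for exponentially many layers, and only then become orthonormal. The worst-case recovery depth for $N$ tokens is $\beta^{N+o(N)}$, where $\beta>1$ solves an explicit equation. At $\lambda=-2$, in contrast, $N-1$ layers suffice. We also find the infinite-depth limit for every length, width and state decay, and for all but finitely many $\lambda$. Without decay, the first tokens form $\max(0,\lceil-\lambda-3/2\rceil)$ orthonormal bases, and all remaining tokens fall onto one line.

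## 1 Introduction

Deep sequence models tend to push their token representations towards a matrix of rank one (Dong et al., 2021). This limits expressivity and can make gradients vanish (Noci et al., 2022). Arangath Joseph et al. (2025) study a simple remedy, which is to multiply the skip connection by a scalar $\lambda$. Their Theorem 4.1 bounds the squared collapse metric after $K$ layers from below by $a^K$ times its initial value, with $a<1$.

Their Section 4.2.2 suggests that much more could be true. It exhibits a selective SSM on two tokens that never collapses if $\lambda<-3/2$. They also observe experimentally that negative strengths do better than positive ones, and interpret this as stabilizing feedback. One may therefore hope that a fixed negative $\lambda$ protects sequences of any length, or at least repairs a loss of rank within a moderate number of layers.

We show that both hopes fail in the model of that example. Our contributions are the following.

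- We construct well-conditioned inputs that remain collapsed for exponentially many layers, at skip strengths for which the infinite-depth output is orthonormal (Theorem 4.2).
- We prove an upper bound with the same exponential base (Theorem 4.1). The rank that can be guaranteed from depth $K$ onward therefore grows like $\log_\beta K$.
- We determine exactly how many tokens a given $\lambda$ protects at infinite depth (Theorem 4.3). The value $-3/2$ is the first in a sequence of thresholds $-3/2,-5/2,-7/2,\dots$

## 2 Related Works

**Rank Collapse.** Dong et al. (2021) and Wu et al. (2024) prove collapse for attention without skip connections. Karagodin et al. (2024) treat causal attention on the sphere, and Altafini (2026) studies equilibria of discrete-time attention. Our model and the two-token threshold are due to Arangath Joseph et al. (2025).

**Selective SSMs.** Nguyen et al. (2026) prove attraction to the line of the first token in continuous depth, arguing one token at a time. Cheng et al. (2027) give finite-depth bounds, including a depth linear in the sequence length under positivity assumptions. They also view a layer as a power-method step for the second-moment matrix of the preceding tokens, as we do. These rates concern attracting interactions. A negative skip produces repulsion, and our effects come from a discrete repelling step that overshoots.

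**Orthogonalization and Long Transients.** Triangular updates that orthogonalize vectors in parallel go back at least to Sanger (1989). Chains of saddles with geometrically growing residence times appear in May and Leonard (1975). Du et al. (2017) design a function with such a chain to slow down gradient descent. We use this general mechanism, but our dynamics are prescribed and only the input can be chosen. Geshkovski et al. (2024) find attention transients that precede collapse and are exponentially long in the inverse temperature. Ours are collapsed transients, exponentially long in the number of tokens at fixed weights.

## 3 Problem Setup

### 3.1 Sequence Model Architecture

The rows $y_1,\dots,y_N$ of $Y\in\mathbb R^{N\times d}$ are unit vectors, which we write as columns. A layer forms $\lambda Y+MY$ and normalizes each row. We use the selective SSM with $W_B=W_C=I$ and decay $\alpha\in(0,1]$. Thus $M_{ij}=\alpha^{i-j}\langle y_i,y_j\rangle$ for $j\le i$, and $M_{ij}=0$ otherwise. With $s=-1-\lambda$, a layer acts by

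$$
y_i^{(k+1)}=\frac{(F_i^{(k)}-sI)\,y_i^{(k)}}{|(F_i^{(k)}-sI)\,y_i^{(k)}|},
\qquad
F_i^{(k)}=\sum_{j<i}\alpha^{i-j}\,y_j^{(k)}y_j^{(k)\top}. \tag{1}
$$

The case $N=d=2$, $\alpha=1$ is [Sys-2] of Arangath Joseph et al. (2025). Negating one input token negates its trajectory and changes nothing else.

### 3.2 Problem Statement

The usual collapse metric is $\mu(Y)=\|Y-\frac1N\mathbf 1\mathbf 1^\top Y\|_F$. We also use the numerical rank $\operatorname{rk}(Y)$, defined as the number of singular values that are at least $1/2$. Since $\mu$ is a distance to a matrix of rank at most one,

$$\mu(Y)^2\ge\sum_{i\ge2}\sigma_i(Y)^2\ge\frac{\operatorname{rk}(Y)-1}{4}.$$

We ask what can be guaranteed about these quantities at finite and at infinite depth.

## 4 Negative Lambda-Skip Connection: sufficient to prevent rank collapse?

### 4.1 The exact exponential cost in depth

Let $\alpha=1$ and $\lambda\in(-2,-3/2)$, so that $s\in(1/2,1)$. Put $a_p=\log\frac{p-s}{s}$. Then $a_1<0$, and $a_p>0$ for $p\ge2$.

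**Definition 4.1.** The *recovery base* $\beta=\beta(\lambda)>1$ is the solution of

$$\sum_{p\ge1}a_p\,\beta^{-p}=0. \tag{2}$$

It is unique because $b\mapsto\sum_p a_pb^{1-p}$ decreases from $+\infty$ to $a_1$ on $(1,\infty)$. For example, $\beta(-1.6)\approx3.55$. Moreover $\beta\to\infty$ as $\lambda\uparrow-3/2$.

**Theorem 4.1 (Upper Bound on Recovery Depth).** *Let $\lambda\in(-2,-3/2)$ and $b>\beta$. There is $C=C(\lambda,b)$ with the following property. If $n\le N\le d$ and $\sigma=\sigma_N(Y^{(0)})>0$, then*

$$\operatorname{rk}(Y^{(k)})\ge n\qquad\text{for all }k\ge C\,b^n\log(2/\sigma).$$

*Up to signs, the tokens converge to the Gram–Schmidt orthonormalization of the input.*

*Proof outline.* Once $j$ tokens are nearly orthonormal, the error of token $j+p$ is multiplied by at most about $\exp(a_p)$ per layer. Equation (2) balances the resulting losses and gains. See Appendix A.2.

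Our main result is that this base cannot be improved, even for inputs far from collapse.

**Theorem 4.2 (Exponentially Long Rank Collapse).** *For all but countably many $\lambda\in(-2,-3/2)$ there is $c=c(\lambda)>0$ with the following property. Let $1<b<\beta$, let $n\ge n_0(\lambda,b)$, and let $n\le N\le b^{cn}$ and $d\ge N$. There is an input with all $N$ singular values in $[c,2]$, and hence $\mu(Y^{(0)})^2\ge N-4$, such that*

$$\operatorname{rk}(Y^{(k)})<n\qquad\text{and}\qquad\mu(Y^{(k)})^2\le4n$$

*for at least $b^n$ consecutive layers $k$.*

*Proof outline.* A token close to the span of its predecessors needs a long time to leave it. Meanwhile, later tokens overshoot and are pressed even closer to that span. The difficulty is to show that they follow the escaping token onto its new line, so that the process repeats. We prove this for an exact planar solution, by analytic continuation from $\lambda=-2$. We then join copies of that solution in blocks, with errors that do not accumulate from block to block. See Appendices A.3–A.6.

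**Remark 4.1.** Take $n=N$. The least depth from which every input with $\sigma_N\ge c$ has full numerical rank is $\beta^{N+o(N)}$. In particular, no bound polynomial in $N$, $d$ and the condition number exists. Taking $n$ proportional to $\log N$ instead shows that $\mu^2$ can fall from $N-4$ to $O(\log N)$ and stay there for any prescribed polynomial number of layers.

**Remark 4.2.** At $\lambda=-2$, once $j$ tokens are orthonormal, the next layer makes token $j+1$ orthogonal to them. Every linearly independent input is then orthonormal after $N-1$ layers. An arbitrarily small increase of $\lambda$ can therefore change the required depth from linear to exponential.

### 4.2 The exact number of protected tokens

We now allow any $N$, $d\ge2$, $\alpha\in(0,1]$ and $\lambda\in\mathbb R$. Define

$$
\Sigma_n=\sum_{\substack{1\le t\le n\\ t\equiv0\text{ or }1\ (\mathrm{mod}\ d)}}\alpha^t,
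\qquad
m_*=\inf\{n\ge1:\Sigma_n>2s\}\in\mathbb N\cup\{\infty\}.
$$

**Theorem 4.3 (Infinite-Depth Limit).** *Fix $N,d,\alpha$. For all but finitely many $\lambda$ and almost every input, every layer is defined and each $y_i^{(k)}$ converges, up to sign, to a unit vector $u_i$. Moreover:*

1. *If $u_1,\dots,u_{\min(m_*,N)}$ are cut into consecutive blocks of length $d$, the last possibly shorter, then each block is orthonormal. If $\alpha<1$, then $u_i=\pm u_{i-d}$ for $d<i\le\min(m_*,N)$.*
2. *All $u_i$ with $i>m_*$ lie on one line. This is the line of $u_{m_*}$, except possibly when $\alpha=1$ and $d$ divides $m_*$.*

*In particular, let $\alpha=1$, $q=\max(0,\lceil-\lambda-3/2\rceil)$ and $N>qd$. Then the eigenvalues of $Y^{(k)\top}Y^{(k)}$ converge to $N-q(d-1),q,\dots,q$.*

*Proof outline.* Each token selects the lowest or the highest eigenspace of the limit of $F_i^{(k)}$, whichever eigenvalue is farther from $s$. Once one token selects the highest, all later tokens do. See Appendix A.7.

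**Remark 4.3.** Without decay, keeping a fixed fraction of $\|Y\|_F^2$ outside the top singular direction requires $-\lambda$ to grow like $N/d$. With decay $\alpha<1$, we have $m_*=\infty$ exactly when

$$\lambda\le-1-\frac{\alpha+\alpha^d}{2(1-\alpha^d)}.$$

In that case the limiting lines depend only on the first $d$ input tokens.

## 5 Conclusion

The protection that a negative skip gives to two tokens has two sharp limits. It covers only the number of tokens given by Theorem 4.3. And just below $\lambda=-3/2$, even covered tokens may need $\beta^{N+o(N)}$ layers to separate. An orthonormal infinite-depth limit is thus compatible with collapse over an exponentially long range of depths.

**Limitations and Future Work.** We study one parametrization, without gates or MLPs. This suffices to limit guarantees for any class of models containing it, but we make no claim about trained models and report no experiments. Theorem 4.2 is a worst-case result in exact arithmetic, and its inputs have very small, tuned entries. We do not identify its exceptional set of strengths. The recovery depth for random inputs, and for $\lambda<-2$, remains open.

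## A Appendix

### A.1 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\angle(x,y)\in[0,\pi/2]$ for the angle between two lines, and $Q(x)=xx^\top/x^\top x$. For real vectors, $\|Q(x)-Q(y)\|=\sin\angle(x,y)$. The first lemma is an elementary case of discrete Levinson theory (Benzaid and Lutz, 1987).

**Lemma A.1.** *Let $A$ be a normal matrix with eigenvalue $1$ and all other eigenvalues in the open unit disc. Let $\Pi$ be the orthogonal projection onto $\ker(A-I)$. Suppose $\|A_k-A\|\le C\gamma^k$ with $\gamma<1$. Then $A_k\cdots A_j$ converges geometrically, as $k\to\infty$, to a matrix $P^{(j)}$ with*

$$P^{(j)}=\Pi P^{(j)}=\Pi+O(\gamma^j).$$

*The constants depend only on $C$, $\gamma$ and $\|A-\Pi\|$. If every $A_k$ is invertible, then $P^{(0)}\neq0$.*

*Proof.* The products $P_k=A_{k-1}\cdots A_j$ are bounded by $\prod_i(1+C\gamma^i)$. Hence

$$\Pi P_{k+1}=\Pi P_k+O(\gamma^k),\qquad (I-\Pi)P_{k+1}=(A-\Pi)(I-\Pi)P_k+O(\gamma^k).$$

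Since $\|A-\Pi\|<1$, the first claims follow. Finally, $P^{(0)}=P^{(j)}A_{j-1}\cdots A_0$, and $P^{(j)}\ne0$ for large $j$. ∎

From here through A.6, let $\alpha=1$ and $s\in(1/2,1)$, and put

$$\eta=1/s\in(1,2),\qquad r=\eta-1\in(0,1).$$

Thus $a_p=\log(\eta p-1)$ and $a_1=\log r$. Constants may depend on $\lambda$, but never on the dimension.

For a linearly independent input, let $e_1,e_2,\dots$ be its Gram–Schmidt basis. Let $E_j=\operatorname{span}(e_1,\dots,e_j)$, with orthogonal projection $\Pi_j$. By (1) and induction, $y_i^{(k)}$ is parallel to $e_i+w_i^{(k)}$, where

$$w_i^{(k)}\in E_{i-1},\qquad w_i^{(k+1)}=(I-\eta F_i^{(k)})\,w_i^{(k)}.$$

With $W_j^{(k)}=\sum_{i\le j}|w_i^{(k)}|$, we have

$$\|F_{j+1}^{(k)}-\Pi_j\|\le W_j^{(k)}. \tag{3}$$

**Lemma A.2.** *Suppose $W_j^{(k)}\le\delta r^{k-t}$ for all $k\ge t$, with $\delta\le1$. If $x^{(t)}\in E_j$ and $x^{(k+1)}=(I-\eta F_{j+1}^{(k)})x^{(k)}$, then*

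$$|(-r)^{t-k}x^{(k)}-x^{(t)}|\le C\delta|x^{(t)}|\qquad(k\ge t).$$

*Proof.* On $E_j$, each step is $-r(I+O(\delta r^{k-t}))$ by (3). The errors sum to $O(\delta)$. ∎

**Lemma A.3.** *Let $|v|=1$ and $p\ge2$, let $R$ be an orthogonal projection, and suppose $\|G-pvv^\top-R\|\le\delta\le r/3$. Let $\angle(x,v)\le\pi/4$ and $x^+=(I-\eta G)x$. Then $\angle(x^+,v)\le\pi/4$ and $|\langle x^+,v\rangle|\ge\frac12|\langle x,v\rangle|$. If also $Rv=0$, then*

$$|\langle x^+,v\rangle|\ge\eta|\langle x,v\rangle|,\qquad \tan\angle(x^+,v)\le\frac{\tan\angle(x,v)+3\delta}{\eta(p-1)}.$$

*Proof.* Scale $x$ so that $x=v+\xi$, with $\xi\perp v$ and $|\xi|\le1$. Put $\Delta=G-pvv^\top-R$. Then

$$-x^+=\eta pv+(\eta R-I+\eta\Delta)x.$$

The first term has norm at least $2\eta$. Since $\|\eta R-I\|\le1$, the second has norm at most $\sqrt2(1+2\delta)\le\sqrt2\eta$. This gives the first two claims.

If $Rv=0$, then $-x^+=(\eta p-1)v+(\eta R-I)\xi+\eta\Delta x$. The middle term is orthogonal to $v$, and the last has norm at most $3\delta\le r$. Now use $\eta p-1-r=\eta(p-1)$. ∎

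### A.2 Proof of the Upper Bound (Theorem 4.1)

Put $a_p^\varepsilon=\log(\eta(p+\varepsilon)-1)$. Since $b>\beta$, we can fix $\varepsilon\in(0,1/2)$ such that $\gamma:=-\sum_pa_p^\varepsilon b^{-p}>0$. In particular $a_1^\varepsilon<0$. We first observe that

$$W_j^{(k)}\le\varepsilon\quad\Longrightarrow\quad|w_{j+p}^{(k+1)}|\le\exp(a_p^\varepsilon)\,|w_{j+p}^{(k)}|\quad(p\ge1). \tag{4}$$

For $p=1$, use (3) on $E_j$. For $p\ge2$, use $0\preceq F_{j+p}^{(k)}\preceq(p+\varepsilon)I$.

Let $T_1=0$ and $T_{j+1}=T_j+\lceil Hb^j\rceil$, with $H$ chosen below. We claim that $|w_i^{(k)}|\le\varepsilon2^{-i}$ for all $k\ge T_i$. This holds for $i=1$, since $w_1=0$.

Assume the claim for all indices below $i$. The distance from $y_i^{(0)}$ to $E_{i-1}$ is at least $\sigma$, so $|w_i^{(0)}|\le1/\sigma$. Applying (4) on each interval $[T_j,T_{j+1})$ with $j<i$ gives

$$\log|w_i^{(T_i)}|\le\log\frac1\sigma+\sum_{p=1}^{i-1}a_p^\varepsilon\lceil Hb^{i-p}\rceil\le\log\frac1\sigma-\gamma Hb^i+i\log(2i).$$

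For $H=C'(\lambda,b)\log(2/\sigma)$ with $C'$ large, this is at most $\log(\varepsilon2^{-i})$ for every $i$. After layer $T_i$, the vector $w_i$ contracts geometrically by (4). This proves the claim and the convergence.

Finally, $T_n\le Cb^n\log(2/\sigma)$, and (3) gives $Y^{(k)\top}Y^{(k)}\succeq\frac12\Pi_n$ for $k\ge T_n$. ∎

### A.3 An Exact Planar Solution

Let $f=(1,0)^\top$ and $g=(0,1)^\top$. We describe one token resting on the line of $f$ while all later tokens move from that line to the line of $g$. For $t\in\mathbb Z$, put

$$z_1(t)=\begin{cases}((-r)^t,1)^\top,&t\ge0,\\(1,(-r)^{-t})^\top,&t<0,\end{cases}\qquad B_p(t)=ff^\top+\sum_{l<p}Q(z_l(t))-sI.$$

**Lemma A.4.** *For all but countably many $s\in(1/2,1)$, there are nonzero $z_p(t)\in\mathbb R^2$, for all $p\ge2$ and $t\in\mathbb Z$, such that:*

- *$B_p(t)z_p(t)$ is a nonzero multiple of $z_p(t+1)$;*
- *$Q(z_p(t))$ tends to $ff^\top$ as $t\to-\infty$, and to $gg^\top$ as $t\to+\infty$.*

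*Proof.* **The case $p=2$.** Take $z_2(t)=z_1(t-1)$. With $\zeta(t)=((-r)^t,1)^\top$, the identity $1-s=rs$ gives

$$B_2(t)\zeta(t-1)=\Big(\frac{1-r^{2t-1}}{1+r^{2t}}-s\Big)\zeta(t).$$

The factor vanishes only if $r^{2t-2}(1+2r)=1$. This excludes countably many $s$.

**Continuation for $p\ge3$.** Let $s$ range over the complex strip $\Omega_2=\{1/2<\operatorname{Re}s<3/2\}$, on which $r=(1-s)/s$ satisfies $|r|<1$. We construct decreasing open sets $\Omega_p$ that contain $1$ and have countable complement in $\Omega_2$. Such sets are connected. On $\Omega_p$, the matrices $Q(z_l(t))$ with $l\le p$ will be holomorphic and will approach their two limits geometrically, locally uniformly in $s$. This holds for $p=2$.

Let $p\ge3$ and $s\in\Omega_{p-1}$. The limits of $B_p(t)$ at $-\infty$ and $+\infty$ are

$$\operatorname{diag}(p-s,\,-s)\qquad\text{and}\qquad\operatorname{diag}(1-s,\,p-1-s).$$

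Since $\operatorname{Re}s<p/2$, we have $|s|<|p-s|$ and $|1-s|<|p-1-s|$. By Lemma A.1, applied to transposes, the limit

$$z_p(t)=\lim_{J\to\infty}\frac{B_p(t-1)}{p-s}\cdots\frac{B_p(-J)}{p-s}\,f$$

exists and tends to $f$ as $t\to-\infty$. It satisfies $B_p(t)z_p(t)=(p-s)z_p(t+1)$. By Lemma A.1 again,

$$\Big(\frac{p-s}{p-1-s}\Big)^tz_p(t)\longrightarrow \kappa_p(s)\,g\qquad(t\to+\infty).$$

All these limits are geometric and locally uniform, so $z_p(t)$ and $\kappa_p$ are holomorphic.

Let $\Omega_p$ be the subset of $\Omega_{p-1}$ on which $\kappa_p\ne0$ and $z_p(t)^\top z_p(t)\ne0$ for all $t$. Near a point with $\kappa_p\neq0$, the second condition is automatic for large $|t|$. Hence $\Omega_p$ is open, and $Q(z_p(t))$ has the required properties there. If $1\in\Omega_p$, then none of these countably many holomorphic functions vanishes identically, so the complement of $\Omega_p$ is countable.

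**The value $s=1$.** Here $r=0$. We show by induction on $p\ge2$ that $z_p(t)=f$ for $t\le0$, and that for $t\ge1$ its first entry is nonnegative and its second is positive. This is clear for $p=2$.

For $p\ge3$ and $t<0$, we have $B_p(t)f=(p-1)f$, so $z_p(t)=f$ for $t\le0$. Next,

$$B_p(0)f=(p-2)f+\tfrac12(f+g),\qquad B_p(t)=\sum_{l=2}^{p-1}Q(z_l(t))\quad(t\ge1).$$

The last matrix has nonnegative entries. Its lower right entry $\omega_t$ is positive and tends geometrically to $p-2$. The sign claim follows, and $\kappa_p(1)$ is at least a positive multiple of $\prod_{t\ge1}\omega_t/(p-2)>0$. Thus $1\in\Omega_p$.

For real $s\in\bigcap_p\Omega_p$ all the vectors are real, which completes the proof. ∎

### A.4 Collapsing Tokens onto a Line

Fix $s$ as in Lemma A.4. We work in $\ell^2$ with its standard basis, and use inputs with

$$y_1^{(0)}=e_1,\qquad w_i^{(0)}=\rho_ie_1,\quad\rho_i>0\quad(i\ge2).$$

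By causality, the $\rho_i$ can be chosen one at a time.

Given the first $n$ tokens, an *$\varepsilon$-probe* is a sequence with $x^{(0)}=e_1$ and

$$x^{(k+1)}=(I-\eta G_k)x^{(k)},\qquad\|G_k-F_{n+1}^{(k)}-\Pi\|\le\varepsilon,$$

where $\Pi$ is a fixed orthogonal projection vanishing on $E_n$. The *exact probe* has $G_k=F_{n+1}^{(k)}$. An appended token satisfies $w_{n+1}^{(k)}=\rho_{n+1}x^{(k)}$, where $x$ is the exact probe. General probes account for tokens that will be appended later.

**Definition A.1.** For integers $T\ge0$ and $L\ge1$, a prefix of $n\ge2$ tokens is *$(T,L)$-primed* if:

- **(P1)** $W_{n-1}^{(k)}\le L^{-1}r^{k-T}$ for all $k\ge T$.
- **(P2)** $|w_n^{(T+L)}|=1$.
- **(P3)** Every $1/L$-probe satisfies $\angle(x^{(T)},w_n^{(T)})\le\pi/4$, and $|x^{(k)}|\le|x^{(T)}|$ for $k\le T$.

For such a prefix, put

$$v=\frac{w_n^{(T)}}{|w_n^{(T)}|},\qquad \ell=\lceil L^{1/4}\rceil,\qquad t_q=T+q\ell^2,\qquad h_0=T+\lfloor L/2\rfloor.$$

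**Lemma A.5.** *Let $L$ be sufficiently large in terms of $\lambda$. Append $m$ tokens to a $(T,L)$-primed prefix, where $0\le m\le L^{r/16}$, with scales such that*

$$r/2\le|w_{n+q}^{(t_q)}|\le1\qquad(1\le q\le m). \tag{5}$$

*Then:*

1. *$\rho_{n+q}\le L^{-2}$ for $1\le q\le m$.*
2. *$\sum_{q=0}^m\angle(y_{n+q}^{(k)},v)\le L^{-1/2}$ for $t_{m+1}\le k\le h_0$.*
3. *Every $1/(2L)$-probe of the extended prefix satisfies $|x^{(k)}|\le\sqrt2|x^{(t_{m+1})}|$ for $k\le t_{m+1}$. Between layers $t_{m+1}$ and $h_0$, it satisfies $\angle(x^{(k)},v)\le L^{-1/2}$, and $\log|x^{(k)}|$ increases by $a_{m+2}+O(L^{-1/2})$ per layer.*

In particular $x^{(t_{m+1})}\neq0$, so scales satisfying (5) can always be chosen successively.

*Proof.* Note that $t_{m+1}-T=o(L)$. By (P1) and Lemma A.2,

$$w_n^{(k)}=(-r)^{k-T}|w_n^{(T)}|\,(v+O(1/L))\qquad(k\ge T). \tag{6}$$

By (P2), $|w_n^{(k)}|$ is exponentially large in $L$ on $[T,h_0]$. On that interval, therefore, $\angle(y_n^{(k)},v)=O(1/L)$ and

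$$F_{n+1}^{(k)}=2vv^\top+(\Pi_{n-1}-vv^\top)+O(1/L).$$

For a large constant $C_0$, define

$$\delta_1=C_0/L,\qquad\varepsilon_q=\frac{4\delta_q}{rq},\qquad\delta_{q+1}=\delta_q+\varepsilon_q.$$

Then $\delta_{q+1}\le\delta_1(3q)^{4/r}\le L^{-1/2}$ for $q\le m+1$. We prove by induction on $q$ that

$$
\begin{aligned}
|w_{n+q}^{(k)}|&\le L^{-2}&&(0\le k\le t_q-\ell),\\
\angle(w_{n+q}^{(k)},v)&\le\varepsilon_q&&(t_q-\ell\le k\le h_0),\\
|w_{n+q}^{(k)}|&\ge L^2&&(t_q+\ell\le k\le h_0).
\end{aligned}\tag{7}
$$

Assume (7) for smaller indices, and let $x$ be a $1/(2L)$-probe of the first $n+q-1$ tokens. Until layer $T$, each appended token contributes $Q(e_{n+l})$ up to an error $L^{-2}$. So $x$ agrees until then with a $1/L$-probe of the original prefix, and (P3) applies to it.

For $T\le k\le h_0$, approximate each token $n+l$ with $1\le l<q$ as follows:

- by $e_{n+l}$, if $k\le t_l-\ell$;
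- by $v$, if $k\ge t_l+\ell$;
- by its projection onto $\operatorname{span}(v,e_{n+l})$, otherwise.

The third case occurs for at most one $l$, and we then call the step *transitional*. By (7),

$$\|G_k-pvv^\top-R\|\le\delta_q,\qquad p=2+\#\{1\le l<q:t_l+\ell\le k\}.$$

Here $R$ is an orthogonal projection, being a sum of orthogonal projections with mutually orthogonal ranges. Also $Rv=0$ unless the step is transitional.

Lemma A.3 now keeps $x$ within angle $\pi/4$ of $v$. The quantity $|\langle x,v\rangle|$ is multiplied by at least $1/2$ in transitional steps and by at least $\eta$ in all others. Each run of fewer than $2\ell$ transitional steps is followed, before $t_q$, by at least $\ell^2-2\ell$ other steps. Hence

$$|x^{(k)}|\le\sqrt2\,\eta^{-(t_q-k)/2}|x^{(t_q)}|\qquad(T\le k\le t_q),$$

$$|x^{(k)}|\ge\eta^{k-t_q}|x^{(t_q)}|/\sqrt2\qquad(t_q\le k\le h_0).$$

From layer $t_{q-1}+\ell$ on, no step is transitional and $p=q+1$. So for $t_q-\ell\le k\le h_0$,

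$$\tan\angle(x^{(k)},v)\le\eta^{-(\ell^2-2\ell)}+\frac{3\delta_q}{\eta q-1}\le\varepsilon_q.$$

For the exact probe, these estimates together with (P3) and (5) give (7).

Claim 1 is (7) at $k=0$. The sum in claim 2 is at most $\delta_{m+1}$. Claim 3 follows from the same estimates with $q=m+1$, since $|\langle x,v\rangle|$ is then multiplied by $\eta(m+2)-1+O(\delta_{m+1})$ at each step between $t_{m+1}$ and $h_0$. ∎

### A.5 Lengthening the Collapse

Define positive numbers $\tau_q$ by

$$\tau_0=1,\qquad|a_1|\tau_q=\sum_{j=0}^{q-1}a_{q-j+1}\tau_j. \tag{8}$$

As power series, $(\sum_q\tau_qX^q)(\sum_pa_pX^{p-1})=a_1$. The second factor vanishes at $X=1/\beta$, so the first cannot converge there. Therefore

$$\limsup_{q\to\infty}\tau_q^{1/q}\ge\beta. \tag{9}$$

**Lemma A.6.** *Fix $m$ with $\tau_m>5$. There is $L_*(\lambda,m)\ge m$ such that every $(T,L)$-primed prefix with $L\ge L_*$ extends, by $m$ tokens with $\rho_i\le L^{-2}$, to a $(T',L')$-primed prefix with $L'\ge\frac25\tau_mL$.*

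*Proof.* All asymptotic notation refers to $L\to\infty$ with $\lambda$ and $m$ fixed. It is uniform in the prefix, its length $n$, the layer $T$, the probe, and the stated ranges of $k$. The induction below has only $m+1$ steps.

**The induction.** Put $k_{-1}=T$ and $k_0=T+L$. We choose tokens satisfying (5), and layers $k_1<\dots<k_m$. Write

$$h_j=\lfloor(k_{j-1}+k_j)/2\rfloor,\qquad v_0=\pm v,\qquad v_j=\pm e_{n+j-1}\quad(j\ge1),$$

with signs determined by (R1) below. Let $z_p^j(t)$ be the image of $z_p(t)$ under $f\mapsto v_j$, $g\mapsto e_{n+j}$. Token $n+q$ will satisfy:

- **(R1)** We have $k_q-k_{q-1}=(\tau_q+o(1))L$ and $|w_{n+q}^{(k_q)}|=1$. For all $k\ge h_q$,
$$w_{n+q}^{(k)}=(-r)^{k-k_q}(v_q+o(1)).$$
- **(R2)** For $0\le j<q$ and $h_j\le k\le h_{j+1}$,
$$\angle\big(y_{n+q}^{(k)},\,z^j_{q-j+1}(k-k_j)\big)=o(1).$$

By (R1), token $n+q$ is also within angle $o(1)$ of $z_1^q(k-k_q)$ for all $k\ge h_q$. For $q=0$, (R1) follows from (6) and (P2), and (R2) is empty.

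Let $1\le q\le m+1$, and assume both properties for smaller indices. If $q\le m$, let $x$ be the exact probe of the first $n+q-1$ tokens. If $q=m+1$, let $x$ be any $1/(2L)$-probe of them. Lemma A.5 gives $\angle(x^{(h_0)},v_0)=o(1)$.

**Following the planar solution.** Take $0\le j<\min(q,m)$, and set $p=q-j+1$ and $t=k-k_j$. By (P1) and the induction hypothesis,

$$G_k=\bar G_t+o(1),\qquad\bar G_t=v_jv_j^\top+\sum_{l<p}Q(z_l^j(t))+R, \tag{10}$$

where $R$ is a fixed orthogonal projection vanishing on $v_j$ and $e_{n+j}$. This holds for $h_j\le k\le h_{j+1}$ if $p\ge3$, and for all $k\ge h_j$ if $p=2$. By Lemma A.4, the lines of $z_p^j(t)$ form an orbit of the maps $I-\eta\bar G_t$.

Suppose that $\angle(x^{(h_j)},v_j)=o(1)$. As $t\to-\infty$, we have $\bar G_t\to pv_jv_j^\top+R$. Represent lines as $v_j+\xi$, with $\xi\perp v_j$ and $|\xi|\le1$. The limiting map on lines is

$$\xi\mapsto\frac{(\eta R-I)\xi}{\eta p-1},$$

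whose Lipschitz constant is at most $1/(2\eta-1)<1$.

Hence there is a fixed $J$ such that, for $t\le-J$, the maps induced by $I-\eta\bar G_t$ are uniform contractions of this ball, and $z_p^j(t)$ has $|\xi|\le1/2$. The true maps differ from them by $o(1)$. A geometric series then gives

$$\angle(x^{(k)},z_p^j(t))=o(1) \tag{11}$$

up to $t=-J$. Since $B_p(t)z_p(t)\ne0$, continuity extends (11) through any fixed number of further steps.

If $p\ge3$, then $\bar G_t\to(p-1)Q(e_{n+j})+(v_jv_j^\top+R)$ as $t\to+\infty$, with $p-1\ge2$. The same contraction argument, now around $e_{n+j}$, extends (11) to $k=h_{j+1}$. In particular $\angle(x^{(h_{j+1})},v_{j+1})=o(1)$, so we can pass to the next $j$.

Wherever (10) and (11) hold,

$$\log\frac{|x^{(k+1)}|}{|x^{(k)}|}=\log\frac{\eta|B_p(t)z_p(t)|}{|z_p(t)|}+o(1).$$

The main term is finite, and tends to $a_p$ at $-\infty$ and to $a_{p-1}$ at $+\infty$. Combining this with Lemma A.5 gives:

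> **(G)** Up to a uniform error $o(L)$, the function $\log(|x^{(k)}|/|x^{(t_q)}|)$ is continuous and piecewise linear, with slope $a_{q-j+1}>0$ on $[k_{j-1},k_j]$. This holds from $t_q$ to $k_{q-1}$ if $q\le m$, and from $t_q$ to $h_m$ if $q=m+1$.

**Choosing token $n+q$, for $q\le m$.** By (G) and (8),

$$\log\frac{|x^{(k_{q-1})}|}{|x^{(t_q)}|}=(|a_1|\tau_q+o(1))L. \tag{12}$$

It remains to finish the case $j=q-1$, $p=2$. By (P1) and (R1),

$$W_{n+q-1}^{(k)}\le(2m+1)\,r^{k-k_{q-1}}\qquad(k\ge k_{q-1}). \tag{13}$$

Apply Lemma A.2 from layer $k_{q-1}+J$, for a large fixed $J$. After that layer, the line of $x$ moves by $O(r^J)$, and so does the line of $z_2^{q-1}$. Since $J$ is arbitrary, (11) holds for all $k\ge h_{q-1}$. The same lemma shows that, for $k\ge k_{q-1}$, the norm $|x^{(k)}|$ is within a constant factor of $r^{k-k_{q-1}}|x^{(k_{q-1})}|$.

Let $k_q$ be the last layer with $|x^{(k)}|\ge|x^{(t_q)}|$, and set

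$$\rho_{n+q}=1/|x^{(k_q)}|.$$

By (12), $k_q-k_{q-1}=(\tau_q+o(1))L$. Lemma A.2 applied from layer $h_q$, together with (11) and (13), gives the rest of (R1). Condition (5) holds because

$$1\ge\rho_{n+q}|x^{(t_q)}|>\frac{|x^{(k_q+1)}|}{|x^{(k_q)}|}=r+o(1).$$

By (G) and the subsequent geometric decay, $|w_{n+q}^{(k)}|\to\infty$ uniformly on $[h_0,h_q]$. On that interval, $y_{n+q}^{(k)}$ is therefore within angle $o(1)$ of $x^{(k)}$, and (11) gives (R2).

**The new prefix is primed.** Set $T'=h_m$ and $L'=k_m-h_m=(\tau_m/2+o(1))L$. For large $L$, we have $L'\ge\frac25\tau_mL>2L$. Property (P1) follows from (13) with $q=m$, and (P2) is part of (R1).

Every $1/L'$-probe is covered by the case $q=m+1$. At layer $T'$, both the probe and $w_{n+m}$ are within angle $o(1)$ of $v_m$. On the second half of $[k_{m-1},h_m]$, each step increases $\log|x|$ by $a_2+o(1)>0$, for a total gain proportional to $L$. By (G) and Lemma A.5, no earlier value of $\log|x|$ exceeds its value at the start of that half by more than $o(L)$. This proves (P3). ∎

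### A.6 Proof of the Lower Bound (Theorem 4.2)

**Construction.** By (9), fix $m_0$ with $\tau_{m_0}>5$, and an integer $L_0\ge\max(10,L_*(\lambda,m_0))$. Both depend only on $\lambda$. The two-token prefix with $\rho_2=r^{-L_0}$ is $(0,L_0)$-primed, since $w_1=0$ and $w_2^{(k)}=(-r)^k\rho_2e_1$.

Choose $b'\in(b,\beta)$ and, by (9), an $m$ with $\tau_m>5(b')^m$. Apply Lemma A.6 with blocks of $m_0$ tokens until $L\ge L_*(\lambda,m)$. Each application at least doubles $L$. Then continue with blocks of $m$ tokens, each of which multiplies $L$ by at least $2(b')^m$.

For all large $n$, this gives a $(T,L)$-primed prefix of length $n'\in(n-m,n]$ with $L\ge5b^n$. If $c\le r/16$, then $N\le L^{r/16}$. Append the remaining $N-n'$ tokens as in Lemma A.5. The input lies in $E_N$, which we embed in $\mathbb R^d$.

**Collapse.** By Lemma A.5, there are at least $L/4\ge b^n$ consecutive layers on which

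$$\sum_{i=n'}^N\angle(y_i^{(k)},v)\le L^{-1/2},\qquad v\in E_{n'-1}.$$

At these layers, $Y^{(k)}$ is within $L^{-1/2}$ of a matrix with rows in $E_{n'-1}$. Hence $\operatorname{rk}(Y^{(k)})<n$.

For $i\ge n'$, at the same layers,

$$\langle y_i,F_iy_i\rangle\ge\langle y_i,F_{n'}y_i\rangle=1-o(1)>s.$$

By (1), consecutive values of $y_i$ have positive inner product. So $y_i$ stays near just one of $v$ and $-v$ throughout the interval. Negate input tokens so that it is always $v$, which changes no singular value. The mean minimizes the sum of squared distances, so

$$\mu(Y^{(k)})^2\le\sum_i|y_i^{(k)}-v|^2\le4(n'-1)+1/L\le4n.$$

**Conditioning.** A stage with parameter $L$ adds at most $L$ tokens, each with $\rho_i\le L^{-2}$. Since $L$ at least doubles, $\sum_{i\ge3}\rho_i\le2/L_0\le1/5$.

Put $\rho=(0,\rho_2,\dots,\rho_N)^\top$. Up to row signs and zero columns,

$$Y^{(0)}=\operatorname{diag}\big((1+\rho_i^2)^{-1/2}\big)\,(I+\rho e_1^\top),\qquad(I+\rho e_1^\top)^{-1}=I-\rho e_1^\top.$$

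Therefore $\sigma_N(Y^{(0)})\ge(1+|\rho|)^{-2}\ge(2+r^{-L_0})^{-2}$. Treating the first two rows separately gives $\|Y^{(0)}\|^2\le2+(6/5)^2<4$. The theorem follows with $c=\min\{r/16,(2+r^{-L_0})^{-2}\}$. ∎

### A.7 Proof of the Infinite-Depth Limit (Theorem 4.3)

Exclude the finitely many $\lambda$ for which $s=\sum_{t=1}^n\alpha^t$ or $2s=\Sigma_n$ for some $0\le n<N$. For $\alpha=1$, these all lie in $\frac12\mathbb Z$.

**Invertibility.** Dropping the normalization and using $Q(y_j)$ in (1) shows that $\det(F_i^{(k)}-sI)$ is a rational function of the input vectors. It is defined and nonzero when all tokens are equal, because $F_i^{(k)}$ then has eigenvalues $0$ and $\sum_{t=1}^{i-1}\alpha^t$. So all the matrices $F_i^{(k)}-sI$ are invertible for almost every input.

**Selection rule.** The line of the first token is constant. Suppose that, for almost every choice of the first $n$ tokens, $Q(y_j^{(k)})\to Q(u_j)$ geometrically for $j\le n$. Then $F_{n+1}^{(k)}$ converges geometrically to

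$$F^*_{n+1}=\sum_{j\le n}\alpha^{n+1-j}u_ju_j^\top.$$

Let $S_n$ be the sum of its smallest and largest eigenvalues. If $S_n\ne2s$, then $F^*_{n+1}-sI$ has a unique eigenvalue of largest modulus, possibly repeated, and it is nonzero. Divide by this eigenvalue and apply Lemma A.1. The limiting product is nonzero, so almost every $y_{n+1}^{(0)}$ lies outside its kernel.

By Fubini's theorem, $Q(y_{n+1}^{(k)})$ converges geometrically for almost every input. Its limit $u_{n+1}$ lies in the lowest eigenspace of $F^*_{n+1}$ if $S_n<2s$, and in the highest if $S_n>2s$.

**Tokens up to $m_*$.** Suppose $u_1,\dots,u_n$ have the form in claim 1.

- If $\alpha=1$, write $n=jd+l$ with $0\le l<d$. Then $F^*_{n+1}$ is $jI$ plus the projection onto the span of the last $l$ vectors. Its lowest eigenspace is their orthogonal complement.
- If $\alpha<1$, the eigenvalues are $\sum_{1\le t\le n,\ t\equiv l\ (\mathrm{mod}\ d)}\alpha^t$ for $l=1,\dots,d$. The nonzero ones decrease strictly in $l$ and have eigenvectors $u_{n+1-l}$. The lowest eigenspace is $\{u_1,\dots,u_n\}^\perp$ if $n<d$, and the line of $u_{n+1-d}$ otherwise.

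In both cases $S_n=\Sigma_n$. For $n<m_*$, the selection rule therefore continues the pattern. This proves claim 1.

**Later tokens.** Suppose $S_n>2s$, as holds for $n=m_*$. Then $u_{n+1}$ is a highest eigenvector. So the matrix

$$F^*_{n+2}=\alpha(F^*_{n+1}+u_{n+1}u_{n+1}^\top)$$

has a simple highest eigenvalue, with eigenvector $u_{n+1}$, and $S_{n+1}=\alpha(S_n+1)$. Since $(1-\alpha)S_n\le(1-\alpha)\operatorname{tr}F^*_{n+1}\le\alpha$, we get $S_{n+1}\ge S_n>2s$. Thus all later tokens select the same line.

We have $m_*\equiv0$ or $1\pmod d$. By the description above, the highest eigenspace of $F^*_{m_*+1}$ is the line of $u_{m_*}$, unless $\alpha=1$ and $d$ divides $m_*$. This proves claim 2.

Finally, for $\alpha=1$ we have $\Sigma_n=\lfloor n/d\rfloor+\lceil n/d\rceil$, so $m_*\in\{qd,qd+1\}$. In either case the first $qd$ limits form $q$ orthonormal bases, and the others share the line of a unit vector $u$. Hence

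$$Y^{(k)\top}Y^{(k)}\longrightarrow qI+(N-qd)\,uu^\top,$$

which has the stated eigenvalues. ∎
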